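# The Cost of Myopic Investment When Return Distributions Switch According to an Arbitrary Law

Claude

*Autonomous unpublished manuscript*

An investor divides a dollar among $n$ assets with Poisson cash flows and sees only the payments she receives. One asset pays at rate $\lambda$, the others at rate $\mu<\lambda$, and the better asset changes at unobserved times. With two assets and fast enough Poisson switching, the myopic policy is known to be optimal. We allow any known exogenous switching law and study the largest factor by which another policy can reduce the expected loss of the myopic policy. For two assets this factor is always less than $3.41$ and greater than $1$, and it is greater than $1.4$ if $\mu=0$. Its excess over $1$ lies between constant multiples of $(1-\mu/\lambda)^{1/2}$ and $(1-\mu/\lambda)^{1/3}$. For $n$ assets the factor lies between $n-1$ and $2n+1$, and it is asymptotic to $n$ if $\mu=0$.

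KEY WORDS: asset allocation; myopic policy; hidden switching; mutual information; two-armed bandit problem.

## 1. INTRODUCTION

An investor who learns about assets by holding them has two reasons to choose an asset: it may pay, and it may teach her something. Feldman (1962) found a model in which the second reason can be ignored. If two known distributions are assigned to two arms in an unknown order, it is optimal to choose the arm that is currently more likely to be the better one. Rodman (1978) extended this to many arms, and Presman and Sonin (1990) treated Poisson payments.

Donchev, Rachev and Steigerwald (2002), building on Donchev (1998), consider two assets that exchange their intensities at the jumps of a hidden Poisson process. They show that the myopic policy remains optimal if the switching rate is large enough, and for every rate if the worse asset pays nothing. For the latter case see also Donchev and Yushkevich (1997) and Donchev (1999). These results rely on the switching having no memory, so that the current posterior probability is a sufficient statistic. If regimes have memory, what is learned today may become useful much later. We ask how much an investor can then gain by looking ahead.

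Let there be $n\ge2$ assets, and let $\theta_t\in\{1,\dots,n\}$ denote the better one at time $t$. The paths of $\theta$ are right-continuous, with finitely many jumps in bounded intervals. The distribution of $\theta$, called the *switching law*, is known to the investor and is otherwise arbitrary. Fix $\lambda>\mu\ge0$ and put

$$\varepsilon=\lambda-\mu,\qquad \omega=1-\mu/\lambda,\qquad m(x)=\mu+\varepsilon x .$$

Given the whole path $\theta$, the assets generate independent Poisson flows of unit payments. The intensity for asset $i$ is $m(\mathbf 1\{\theta_t=i\})$, and each payment carries an independent mark, uniform on $[0,1]$. An investor with the share $U_t^i$ of her dollar in asset $i$ receives those payments of the asset whose marks do not exceed $U_t^i$. Her record consists of the times and sources of the payments she has received. A *policy* $U$ is a predictable function of this record with values in the simplex. This is the information structure of Theorem 3.1 in Donchev, Rachev and Steigerwald (2002).

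The expected income up to time $T$ is $\lambda T-\varepsilon\ell_T(U)$, where

$$\ell_T(U)=E\int_0^T\big(1-U_t^{\theta_t}\big)\,dt \tag{1.1}$$

is the *loss*. Let $p_t^i$ be the probability that $\theta_t=i$, given the investor's record before $t$. A policy is *myopic* if, almost surely and for almost every $t$, it invests only in assets that maximize $p_t^i$. Ties may be resolved in any way.

Define $\rho_n=\rho_n(\lambda,\mu)$ as the least constant such that

$$\ell_T(U)\le\rho_n\,\ell_T(U') \tag{1.2}$$

for every switching law, every $T$, every myopic policy $U$ and every policy $U'$. The loss discounted at rate $\beta$ equals $\beta\int_0^\infty e^{-\beta T}\ell_T\,dT$, so it satisfies the same inequality. So does the long-run average loss $\limsup_T\ell_T/T$.

We prove that, with an absolute constant $C$,

$$1+\tfrac1{15}\,\omega^{1/2}<\rho_2\le\min\{3.41,\ 1+C\omega^{1/3}\}, \tag{1.3}$$

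and that

$$n-1\le\rho_n\le2n+1 . \tag{1.4}$$

If $\mu=0$, then $\rho_2>1.4$ and $\rho_n/n\to1$. The examples behind the lower bounds also apply to the long-run average loss and to the discounted loss with small $\beta$.

Thus there is no pair of intensities for which the optimality theorem extends to all switching laws. For two assets, however, it extends up to an absolute factor, and that factor tends to one as the intensities approach each other. We do not determine the exact value of $\rho_2$ or the exact exponent in (1.3).

The closest comparison with the optimal policy that we know of concerns Thompson sampling, which makes at most twice as many mistakes as any other policy. This was proved for two arms by Guha and Munagala (2014) and in general by Sellke and Valiant (2026). It requires independent arms that change only when played, and both conditions fail here. The extension of Feldman's theorem to general utilities by Chen, Lin and Zhang (2022) concerns arms that do not switch. Min and Russo (2023) allow arbitrary dynamics, but bound the loss through an entropy rate or a rate-distortion function, without comparing it with the optimal loss.

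Several of our tools are borrowed. Charging losses to information gained is the method of Russo and Van Roy (2016), and balancing the information of two observers is the method of Gossner and Tomala (2006). The bound for small $\omega$ uses a Lindeberg interpolation; see Chatterjee (2006). The two-asset example adapts the wiretap codes of Wyner (1975) and Csiszár and Körner (1978), with waveforms like those of Wyner (1988).

Section 2 explains the results informally. Section 3 states the theorems and proves the general upper bound. Section 4 specializes to $\mu=0$. The appendices contain the two longer proofs and show that myopic policies exist.

## 2. DESCRIPTION OF THE RESULTS

A myopic investor loses only when she is uncertain about the asset she holds, and at such times her payments are informative. Her information is therefore at least a fixed multiple of her loss. Now imagine an auditor who sees both her record and that of a competitor. The auditor knows at least as much as she does. But if the competitor is nearly always right, the auditor can predict the intensities of both cash flows and learns little from them. Hence the competitor's loss cannot be arbitrarily small compared with hers.

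The competitor can nevertheless gain, and the mechanism depends on the number of assets.

**Case 1.** With three or more assets, the myopic investor can be trapped. One asset is the better one slightly more than $1/n$ of the time, in brief unpredictable spells. At all other times the better asset is one fixed but unknown member of the rest. She holds the first asset forever and never discovers the other.

**Case 2.** With two assets there is no such trap, because news about one asset is news about the other. The two assets need not teach equally fast, however. We let a hidden variable $W$ influence the switching during two stages. In the first stage asset 1 is slightly more attractive, while asset 2 reveals more about $W$. The competitor holds asset 2, identifies $W$, and uses it to predict the second stage. The myopic investor holds asset 1 and is still unable to use $W$ when the second stage ends.

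For small $\omega$, the two learning rates in Case 2 differ by a fraction of order $\omega$. A bias of size $y$ in the second stage gives away information at a rate of order $y^2$, but yields profit at a rate of order $y$. The choice $y\approx\omega^{1/2}$ explains the square root in (1.3).

## 3. FORMAL RESULTS

Let $d(x\|y)=x\ln(x/y)-x+y$, with $0\ln0=0$. For $x\in[0,1]$ put

$$\varphi(x)=x\lambda\ln\lambda+(1-x)\mu\ln\mu-m(x)\ln m(x),\qquad \Phi(x)=\varphi(x)+\varphi(1-x). \tag{3.1}$$

Then $\varphi(0)=\varphi(1)=0$ and $\varphi''=-\varepsilon^2/m$. For every $y>0$,

$$x\,d(\lambda\|y)+(1-x)\,d(\mu\|y)=\varphi(x)+d(m(x)\|y)\ge\varphi(x). \tag{3.2}$$

An *observer* records finitely many counting processes without common jumps. Each process is attached to an asset $i$. Given $\theta$ and the recorded past, its intensity is $m(\mathbf 1\{\theta_t=i\})$ times a weight, which is a bounded predictable function of the record. Let $w_t^i$ be the sum of the weights attached to asset $i$, and let $P_t^i$ be the observer's posterior probability that $\theta_t=i$. An investor is an observer with $w^i=U^i$.

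We need the standard information formula for Poisson channels with feedback; see Kabanov (1978) and Davis (1980).

**Lemma 3.1.** The mutual information between $\theta$ and an observer's record on $[0,T]$ is

$$E\int_0^T\sum_i w_t^i\,\varphi(P_t^i)\,dt .$$

*Proof.* By the innovation theorem (Brémaud, 1981), the intensities relative to the record alone are obtained by replacing $\mathbf 1\{\theta_t=i\}$ with $P_t^i$. The likelihood formula for counting processes then shows that the log-likelihood ratio of the record's conditional law to its unconditional law has expectation

$$E\int_0^T\sum_iw_t^i\,d\big(m(\mathbf 1\{\theta_t=i\})\,\|\,m(P_t^i)\big)\,dt .$$

Condition on the record before $t$ and use (3.2). □

Our main theorem bounds the loss of every policy from below.

**Theorem 3.2.** For all $\lambda>\mu\ge0$ and $n\ge2$,

$$\rho_n\le(n-1)\left[1+\frac{d(\mu\|\lambda)}{d(\lambda\|m(1/n))}\right]. \tag{3.3}$$

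Moreover, $\rho_n\le2n+1$ and $\rho_2<3.41$.

*Proof.* The function $x/m(x)$ is concave and $1/m(x)$ is convex. Jensen's inequality therefore gives

$$d(\mu\|\lambda)=\varepsilon^2\int_0^1\frac{x\,dx}{m(x)}\le\frac{\varepsilon^2}{2m(1/2)}\le2\varepsilon^2\int_0^1\frac{\min(x,1-x)}{m(x)}\,dx=4\varphi(\tfrac12). \tag{3.4}$$

Let $U$ be myopic and $U'$ arbitrary, and assume $\ell_T(U)>0$. Write $p_t^*=\max_ip_t^i\ge1/n$. The myopic investor has conditional loss rate $1-p_t^*$ and information rate $\varphi(p_t^*)$. By concavity, $\varphi(x)/(1-x)$ is nondecreasing. Hence her information on $[0,T]$ is at least

$$\frac n{n-1}\,\varphi(1/n)\,\ell_T(U). \tag{3.5}$$

Run both policies on the same marked payments. Let the auditor record each payment received by at least one investor, with its source and its recipients. She is an observer with $w^i=\max(U^i,U'^i)$, and her record determines those of both investors. Denote her posterior by $P_t$, and define the concave, positively homogeneous function

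$$\Psi(x,y)=(x+y)\,\Phi\Big(\frac y{x+y}\Big),\qquad \Psi(0,0)=0 .$$

We claim that for probability vectors $U,U',P$,

$$\sum_i\max(U^i,U'^i)\,\varphi(P^i)\le\Psi(1-U\cdot P,\ 1-U'\cdot P). \tag{3.6}$$

Choose random indices $A,B$ with distributions $U,U'$ such that $A=B=i$ has probability $\min(U^i,U'^i)$. The left side of (3.6) is the expectation of $\sum_{i\in\{A,B\}}\varphi(P^i)$. By Jensen's inequality, it suffices to bound this sum by $\Psi(x,y)$, where $x=1-P^A$ and $y=1-P^B$.

If $A=B$, then (3.2) and (3.4) give

$$\varphi(1-x)\le x\,d(\mu\|\lambda)\le4x\varphi(\tfrac12)=\Psi(x,x).$$

If $A\ne B$, then $s=x+y\ge1$. Since $\varphi(1-\cdot)$ is concave and vanishes at zero,

$$\varphi(1-x)+\varphi(1-y)\le s\varphi(1-x/s)+s\varphi(1-y/s)=\Psi(x,y).$$

This proves (3.6).

Both policies are predictable for the auditor, so the arguments of $\Psi$ in (3.6) are her conditional expectations of the two loss rates. By Lemma 3.1 and Jensen's inequality, her information is at most $\Psi(\ell_T(U),\ell_T(U'))$. By the data processing inequality, it is at least (3.5). With $z=\ell_T(U')/\ell_T(U)$ we obtain

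$$\frac n{n-1}\,\varphi(1/n)\le(1+z)\,\Phi\Big(\frac z{1+z}\Big). \tag{3.7}$$

Put $m_n=m(1/n)$. The left side of (3.7) equals $d(\lambda\|m_n)/(n-1)+d(\mu\|m_n)$. On the right, apply (3.2) to $\varphi(z/(1+z))$ with $y=m_n$, and to $\varphi(1/(1+z))$ with $y=\lambda$. The right side is then at most

$$z\,d(\lambda\|m_n)+d(\mu\|m_n)+z\,d(\mu\|\lambda),$$

and (3.3) follows.

Next, Jensen's inequality gives

$$d(\lambda\|m_n)=\varepsilon^2\int_{1/n}^1\frac{1-x}{m(x)}\,dx\ge\frac{\varepsilon^2(1-1/n)^2}{2m((n+2)/(3n))}.$$

If $n\ge4$, then $(n+2)/(3n)\le1/2$. Hence (3.3) and (3.4) yield $\rho_n\le n-1+n^2/(n-1)<2n+1$. If $n=3$, the inequality $m(5/9)\le\frac{10}9m(1/2)$ yields $\rho_3\le7$.

Finally, let $n=2$, and let $H$ be the binary entropy in bits. We show that $g=\Phi(\frac12)H-\Phi$ is nonnegative. It is symmetric about $1/2$, and $g(0)=g(\frac12)=g'(\frac12)=0$. The function

$$x(1-x)g''(x)=-\frac{\Phi(1/2)}{\ln2}+\frac{\varepsilon^2(\lambda+\mu)\,x(1-x)}{\lambda\mu+\varepsilon^2x(1-x)}$$

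is nondecreasing on $(0,\frac12]$. So $g$ is concave on some interval $[0,x_0]$ and convex on $[x_0,\frac12]$. On the second interval it lies above its tangent at $1/2$, which is zero. On the first it lies above a nonnegative chord.

The left side of (3.7) is now $\Phi(\frac12)$. Thus $x=z/(1+z)$ satisfies $H(x)+x\ge1$. Since $H(0.227)<0.7728$, we have $x>0.227$, and $1/z<0.773/0.227<3.41$. □

When the intensities are close, the myopic policy is nearly optimal, uniformly over switching laws and horizons.

**Theorem 3.3.** There is an absolute constant $C$ such that $\rho_2\le1+C\omega^{1/3}$ for all $\lambda>\mu\ge0$.

*Proof.* See Appendix 1. □

We turn to the examples. For $0<y<1/2$ put

$$\sigma(y)=\frac{\frac58\,[\varphi(1/5)-\varphi(4/5)]}{\varphi(1/2)-\frac12\Phi(1/2-y)}. \tag{3.8}$$

The denominator is positive by strict concavity. To estimate the numerator, let $\Delta(x)=\varphi(x)-\varphi(1-x)$. This function vanishes at $0$ and $1/2$, and between these points

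$$-\Delta''(x)=\frac{\varepsilon^3(1-2x)}{m(x)m(1-x)}\ge\frac{\varepsilon^3(1-2x)}{\lambda^2}.$$

Therefore $\Delta(x)\ge\varepsilon^3x(1-x)(1-2x)/(6\lambda^2)$ there, and

$$\tfrac58\Delta(1/5)\ge\varepsilon^3/(100\lambda^2)>0. \tag{3.9}$$

**Theorem 3.4.** Let $n=2$, $\lambda>\mu\ge0$, $0<y<1/2$ and $\delta>0$. There are a switching law, a horizon $T$ and a policy $U'$ such that every myopic policy $U$ satisfies

$$\frac{\ell_T(U)}T\ge\frac12-\delta,\qquad\text{while}\qquad\frac{\ell_T(U')}T\le\frac12-\frac{y\,\sigma(y)}{1+\sigma(y)}+\delta. \tag{3.10}$$

The same bounds hold for the long-run average loss and, for all small enough $\beta$, for $\beta$ times the discounted loss.

*Proof.* See Appendix 2. □

**Corollary 3.5.** For all $\lambda>\mu\ge0$ we have $\rho_2>1+\omega^{1/2}/15$.

*Proof.* On $[1/4,3/4]$ we have $-\Phi''\le8\varepsilon^2/\lambda$. So for $y\le1/4$ the denominator in (3.8) is at most $2\varepsilon^2y^2/\lambda$, and (3.9) gives $\sigma(y)\ge\omega/(200y^2)$. Take $y=\omega^{1/2}/15$. Then $\sigma(y)>1$, and (3.10) implies $\rho_2\ge1/(1-y)>1+y$. □

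**Theorem 3.6.** For all $\lambda>\mu\ge0$ and $n\ge3$ we have $\rho_n\ge n-1$.

*Proof.* Fix $p\in(1/n,1)$, and choose $a$ so large that $p-\varepsilon/a>1/n$. Let $W$ be uniform on $\{2,\dots,n\}$. Let $\xi_t\in\{0,1\}$ be an independent stationary process, redrawn with mean $p$ at the jumps of a Poisson process of rate $a$. Put $\theta_t=1$ if $\xi_t=1$, and $\theta_t=W$ otherwise.

Suppose an investor holds only asset 1. Her posterior $x=p_t^1$ starts at $p$, jumps upward at payments, and satisfies $x'=a(p-x)-\varepsilon x(1-x)$ between them. Thus $x\ge p-\varepsilon/a>1/n$. Her record is independent of $W$, so every other asset has posterior $(1-x)/(n-1)<1/n$.

Every myopic policy behaves in this way. Indeed, let $t_0$ be the infimum of the times $t$ with $\int_0^t(1-U_s^1)\,ds>0$. If $t_0$ is finite, it is followed by an interval without payments. On this interval the posterior probabilities differ from those just described by a factor of at most $e^{2\varepsilon(t-t_0)}$. Asset 1 therefore remains the unique leader for a positive time, which contradicts the choice of $t_0$. Hence $\ell_T(U)=(1-p)T$.

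A competitor holds equal shares of assets $2,\dots,n$ until time $T_0$, and afterwards holds the one that paid most often. By the ergodic theorem, she selects $W$ with probability tending to one as $T_0\to\infty$. Her long-run average loss is therefore arbitrarily close to $p$. For long horizons, or small $\beta$, the ratio of the losses approaches $(1-p)/p$. Now let $p\downarrow1/n$. □

## 4. THE CASE $\mu=0$

When only the better asset pays, $\varphi(x)=-\lambda x\ln x$, and the bounds for many assets agree asymptotically.

**Theorem 4.1.** If $\mu=0$, then $1.4<\rho_2<3.41$ and, for all $n\ge2$,

$$1\le\frac{\rho_n}{n-1}\le1+\frac1{\ln n-1+1/n}. \tag{4.1}$$

*Proof.* We have $d(0\|\lambda)=\lambda$ and $d(\lambda\|\lambda/n)=\lambda(\ln n-1+1/n)$. Thus (4.1) follows from Theorem 3.2, Corollary 3.5 and Theorem 3.6.

The values of $\varphi/\lambda$ at $1/5$, $4/5$ and $1/2$ are $0.32188\ldots$, $0.17851\ldots$ and $0.34657\ldots$. They give $\sigma(0.3)>0.92$. With $y=0.3$, the second bound in (3.10) is less than $0.35625+\delta$, and $0.5/0.35625>1.4$. □

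In this example the myopic investor holds the better asset about half of the time, as she would by tossing a coin. Her competitor holds it more than 64% of the time.

The asymptotic statement extends to small positive $\mu$. Since $d(\mu\|\lambda)\le\lambda$ and $m(1/n)/\lambda\le\mu/\lambda+1/n$, formula (3.3) shows that $\rho_n/n\to1$ whenever both $n$ and $\lambda/\mu$ tend to infinity.

## 5. PROOF OF THEOREM 3.3 (APPENDIX 1)

Let $n=2$, $\mu>0$ and $\gamma=\ln(\lambda/\mu)$. In this section a posterior means the probability that asset 1 is the better one. For $0<\eta<1$ put

$$h(x)=\frac\eta2\left[\ln\cosh\frac1\eta-\ln\cosh\frac{2x-1}\eta\right],\qquad\kappa=e^{3\gamma/\eta}.$$

The function $h$ is concave and vanishes at $0$ and $1$. It satisfies $|h'|\le1$ and $h(\frac12)\ge(1-\eta)/2$. Hence

$$(1-\eta)\min(x,1-x)\le h(x)\le\min(x,1-x). \tag{5.1}$$

Direct differentiation also gives

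$$0<-h''\le2/\eta,\qquad|h'''/h''|\le4/\eta. \tag{5.2}$$

Fix a time $s$. For a finite measure $b$ on the paths of $\theta$, with total mass $|b|>0$, define

$$F(b)=|b|\,h\big(b(\theta_s=1)/|b|\big).$$

Let $r_t^i(\theta)=m(\mathbf 1\{\theta_t=i\})$, and put

$$D_t^i(b)=F'(b)[r_t^ib]-F(r_t^ib),$$

where $F'(b)[\,\cdot\,]$ is the directional derivative. This is the rate at which watching asset $i$ at time $t$ reduces the expectation of $F$. The first lemma says that the two assets reduce it almost equally.

**Lemma 5.1.** For all $b$ and $t$,

$$0\le\kappa^{-1}D_t^1(b)\le D_t^2(b)\le\kappa D_t^1(b).$$

*Proof.* By homogeneity we may take $|b|=1$. Let $x=b(\theta_t=1)$. If $x$ is $0$ or $1$, both quantities vanish. Otherwise vary $x$ while keeping the conditional laws given $\theta_t$ fixed. Along this line $F$ is a function $g=h\circ L$, where $L$ is affine with slope at most one in absolute value.

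A payment from asset 1 moves $x$ to $x^+=x+\varepsilon x(1-x)/m(x)$. A payment from asset 2 moves it to $x^-=x-\varepsilon x(1-x)/m(1-x)$. By Taylor's formula,

$$D_t^1(b)=m(x)\big[g(x)+g'(x)(x^+-x)-g(x^+)\big]=\frac{\varepsilon^2x^2(1-x)^2}{2m(x)}\,|g''(x_1)|$$

for some $x_1\in[x,x^+]$. In the same way,

$$D_t^2(b)=\frac{\varepsilon^2x^2(1-x)^2}{2m(1-x)}\,|g''(x_2)|$$

for some $x_2\in[x^-,x]$.

Each payment changes the log odds by $\gamma$ in absolute value, so $x^+-x^-\le\gamma/2$. By (5.2), the two second derivatives differ by a factor of at most $e^{2\gamma/\eta}$. The denominators differ by a factor of at most $e^\gamma$. □

**Lemma 5.2.** Let $P$ be the posterior of an observer with $w^1+w^2\equiv\kappa^2$, and $P'$ that of an observer with $w^1+w^2\equiv1$. Then $Eh(P_s)\le Eh(P_s')$ for every $s$.

*Proof.* We compare each observer with a passive one who watches only asset 1, with constant weight $\kappa$.

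Take either of the two observers. Let $E^0$ refer to a measure under which the intensities of her counting processes equal their weights. Under this measure let the passive record be an independent Poisson process of rate $\kappa$. Let $b_t$ be the switching law multiplied by the likelihood ratio of her record on $[0,t]$. Let $Z_{t,u}(\theta)$ be the likelihood ratio of the passive record on $(t,u]$. Put

$$G(t)=E^0F(Z_{t,s}\,b_t),\qquad0\le t\le s.$$

By Bayes' rule, $G(s)$ is the expectation of $h$ at her posterior, and $G(0)$ is the same expectation for the passive observer.

At a jump attached to asset $i$, the measure $b_t$ is multiplied by $r_t^i$. Between jumps its derivative is $-\sum_iw_t^i(r_t^i-1)b_t$. Since $F'(b)[b]=F(b)$, the drift of $F(Zb_t)$, for a fixed function $Z$, is $-\sum_iw_t^iD_t^i(Zb_t)$. The corresponding drift for the passive record is $-\kappa D_t^1$.

Condition on $Z_{t+\delta,s}$, and compare both $G(t+\delta)$ and $G(t)$ with $E^0F(c)$, where $c=Z_{t+\delta,s}b_t$. The drift formulas give

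$$G(t+\delta)-G(t)=E^0\int_t^{t+\delta}\Big[\kappa D_u^1(Z_{t,u}c)-\sum_iw_u^iD_u^i(Z_{t+\delta,s}b_u)\Big]du .$$

The gradient of $F$ is bounded and its Hessian is $O(1/|b|)$. So $D_u^i$ is Lipschitz in total variation, uniformly in $u$. Both arguments in the integral are within $O(\delta)$ of $c$ in expected total variation. Consequently

$$G(t+\delta)-G(t)=E^0\int_t^{t+\delta}\Big[\kappa D_u^1(c)-\sum_iw_u^iD_u^i(c)\Big]du+O(\delta^2),$$

uniformly in $t$.

By Lemma 5.1, the last integrand is nonnegative if $w^1+w^2=1$ and nonpositive if $w^1+w^2=\kappa^2$. Sum over a partition of $[0,s]$ and let its mesh tend to zero. This gives $Eh(P_s)\le G(0)\le Eh(P_s')$. □

*Proof of Theorem 3.3.* Let $U$ be myopic, with posterior $p_t$. Add to its record a conditionally independent flow attached to asset 1, with constant weight $\zeta=\kappa^2-1$. The policy itself makes no use of this flow. Let $P_t$ be the posterior given the enlarged record. By Lemma 5.2 and (5.1), every policy $U'$ satisfies

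$$\int_0^TEh(P_t)\,dt\le\ell_T(U'). \tag{5.3}$$

We show that $P_t$ is close to $p_t$. Lemma 3.1 and the data processing inequality give

$$E\int_0^T\Big\{U_t^1[\varphi(p_t)-\varphi(P_t)]+U_t^2[\varphi(1-p_t)-\varphi(1-P_t)]\Big\}dt\le\zeta\,E\int_0^T\varphi(P_t)\,dt .$$

The conditional mean of $P_t$ given the original record is $p_t$. Since $-\varphi''\ge\varepsilon^2/\lambda$, the left side is at least $\frac{\varepsilon^2}{2\lambda}E\int_0^T(P_t-p_t)^2dt$. Since $-\varphi''\le\varepsilon^2/\mu$,

$$E\varphi(P_t)\le E\varphi(p_t)\le\frac{\varepsilon^2}{2\mu}E\min(p_t,1-p_t).$$

It follows that

$$E\int_0^T(P_t-p_t)^2dt\le\zeta e^\gamma\ell_T(U). \tag{5.4}$$

By (5.2), $Eh(p_t)\le Eh(P_t)+\eta^{-1}E(P_t-p_t)^2$. Combining this with (5.1), (5.3) and (5.4), we obtain

$$\left[1-\eta-\frac{e^\gamma(e^{6\gamma/\eta}-1)}\eta\right]\ell_T(U)\le\ell_T(U').$$

Take $\eta=\gamma^{1/3}$. As $\omega\to0$ we have $\gamma\sim\omega$, and the bracket is $1-O(\omega^{1/3})$. This proves the theorem for $\omega$ below an absolute constant. Theorem 3.2 covers the remaining values after $C$ is increased. □

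## 6. PROOF OF THEOREM 3.4 (APPENDIX 2)

Write $U_t$ for the share in asset 1. We first construct a *relaxed* market, driven by a process $\vartheta_t\in[0,1]$. Its assets have intensities $m(\vartheta_t)$ and $m(1-\vartheta_t)$, and its loss rate is $U_t(1-\vartheta_t)+(1-U_t)\vartheta_t$. At the end we replace it by an actual switching law.

Choose $\alpha$ slightly larger than $3/8$. Let $X$ equal $1$ with probability $\alpha$ and $1/5$ otherwise. Its mean $p=(1+4\alpha)/5$ is slightly larger than $1/2$. Put

$$I_1=\varphi(p)-E\varphi(X),\qquad I_2=\varphi(1-p)-E\varphi(1-X),\qquad J=\varphi(\tfrac12)-\tfrac12\Phi(\tfrac12-y).$$

By (3.1), $I_1=E\,d(m(X)\|m(p))$ and $I_2=E\,d(m(1-X)\|m(1-p))$. Similarly, $J$ is the average of the two numbers $d(m(\frac12\pm y)\|m(\frac12))$. As $\alpha\downarrow3/8$,

$$(I_2-I_1)/J\to\sigma(y)>0.$$

Let $C_0$ be the maximum of $d(m(x)\|m(x'))$ over $x\in[0,1]$ and $x'\in\{1-p,\frac12,p\}$. Choose positive integers $k_0,k_1$ and a number $K$ such that

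$$k_0I_1+k_1J+C_0+2\le K<k_0I_2. \tag{6.1}$$

By taking $\alpha$ close to $3/8$ and then $k_0$ large, we can make $p$ arbitrarily close to $1/2$ and $k_1/k_0$ arbitrarily close to $\sigma(y)$. These parameters now remain fixed.

Divide $[0,T)$ into $k_0+k_1$ consecutive blocks $B_l$ of length $\tau$, where $\tau$ will tend to infinity. Let $M=\lceil e^{K\tau}\rceil$. Regard each block as a probability space with the measure $dt/\tau$. By repeated subdivision, choose deterministic step functions $\vartheta^1,\dots,\vartheta^M$ that are independent random variables on each block. On the first $k_0$ blocks let each have the distribution of $X$. On the other blocks let each take the values $\frac12\pm y$ with equal probabilities. The market is driven by $\vartheta=\vartheta^W$, where $W$ is uniform on $\{1,\dots,M\}$.

Let $\vartheta^0$ equal $p$ on the first $k_0$ blocks and $1/2$ afterwards. The functions $f^w=\vartheta^w-\vartheta^0$ are bounded by one. On every block they have mean zero and are mutually orthogonal.

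**Lemma 6.1.** In the relaxed market, some policy has loss $\tau[k_0p+k_1(\frac12-y)+o(1)]$.

*Proof.* Hold asset 2 during the first $k_0$ blocks. The resulting loss is $\tau k_0p$. Let $\Lambda_w$ be the log-likelihood ratio of the payments for the intensity $m(1-\vartheta^w)$ against $m(1-p)$.

Given $W=w$, the variable $\Lambda_w$ has mean $\tau k_0I_2$ and variance $O(\tau)$. For $v\ne w$, the exponential formula for Poisson processes and orthogonality give

$$E\big[e^{\Lambda_v}\mid W=w\big]=\exp\left(\frac{\varepsilon^2}{m(1-p)}\int_0^{k_0\tau}f^vf^w\,dt\right)=1.$$

Take $K<K'<k_0I_2$. With probability tending to one, $\Lambda_W>K'\tau$. The probability that some other $\Lambda_v$ exceeds $K'\tau$ is at most $Me^{-K'\tau}$, which tends to zero. So the maximum likelihood estimate $\hat W$ equals $W$ with probability tending to one.

In the remaining blocks, hold asset 1 when $\vartheta_t^{\hat W}>1/2$ and asset 2 otherwise. If $\hat W=W$, the loss rate is $\frac12-y$. □

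For an arbitrary policy, define $R_l=\tau^{-1}\int_{B_l}U_tf_t^W\,dt$ and

$$S_l=\frac1\tau\int_0^{l\tau}\Big[U_t\,d\big(m(\vartheta_t)\|m(\vartheta_t^0)\big)+(1-U_t)\,d\big(m(1-\vartheta_t)\|m(1-\vartheta_t^0)\big)\Big]dt .$$

The variable $R_l$ measures how well the investor exploits $W$ in block $l$, and $S_l$ measures the evidence she has collected. The next lemma shows that she cannot exploit $W$ before the evidence is nearly complete.

**Lemma 6.2.** For every $l$ and every $\eta>0$, uniformly over policies,

$$\Pr\{|R_l|>\eta,\ S_{l-1}\le K-C_0-1\}\to0\qquad\text{as }\tau\to\infty.$$

*Proof.* Let $Q$ be the measure under which $W$ is still uniform but the payments are generated by $\vartheta^0$. Under $Q$, the process $U$ is independent of $W$. Bessel's inequality gives

$$\sum_{w=1}^M\Big(\frac1\tau\int_{B_l}U_tf_t^w\,dt\Big)^2\le1 .$$

Hence $Q\{|R_l|>\eta\}\le\eta^{-2}e^{-K\tau}$.

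Let $Z$ be the density of the true law with respect to $Q$, on the $\sigma$-field generated by $W$ and the record up to time $l\tau$. Under the true law, $\ln Z-\tau S_l$ is a sum of integrals against compensated counting processes. It has mean zero and variance $O(\tau)$, uniformly over policies. This remains true for $\mu=0$, because $x\ln^2x$ is bounded near zero.

On the event in the lemma we have $S_l\le K-1$. By Chebyshev's inequality, the part of that event on which $\ln Z>(K-\frac12)\tau$ has probability $O(1/\tau)$. The remaining part has probability at most

$$e^{(K-1/2)\tau}\,Q\{|R_l|>\eta\}\le\eta^{-2}e^{-\tau/2}.\qquad\square$$

Let $L_l$ be the average of the loss rate over block $l$.

**Lemma 6.3.** Suppose that a family of policies, one for each $\tau$, satisfies

$$EL_l\le1-p+o(1),\qquad l\le k_0. \tag{6.2}$$

Then its loss in the relaxed market is $\tau[k_0(1-p)+k_1/2+o(1)]$.

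*Proof.* Let $u_l$ be the average of $1-U_t$ over $B_l$. On a block, $\vartheta$ takes only two values. Any function of $\vartheta$ is therefore its block mean plus a constant multiple of $f^W$. For $l\le k_0$ this gives

$$L_l=1-p+(2p-1)u_l-2R_l,\qquad S_l-S_{l-1}=I_1+(I_2-I_1)u_l+O(|R_l|). \tag{6.3}$$

For $l>k_0$ it gives

$$L_l=\tfrac12-2R_l,\qquad S_l-S_{l-1}=J+O(|R_l|). \tag{6.4}$$

We prove by induction that

$$S_l\to\min(l,k_0)\,I_1+(l-k_0)^+J\qquad\text{in probability.}$$

This is trivial for $l=0$. Assume it for $l-1$. By (6.1), $S_{l-1}\le K-C_0-1$ with probability tending to one. Lemma 6.2 then shows that $R_l\to0$ in probability, and also in mean because $|R_l|\le1$.

If $l\le k_0$, then (6.2), (6.3) and $p>1/2$ force $Eu_l\to0$. Hence $S_l-S_{l-1}\to I_1$ and $EL_l\to1-p$. If $l>k_0$, then (6.4) gives $S_l-S_{l-1}\to J$ and $EL_l\to1/2$. This completes the induction, and summing the expected block losses proves the lemma. □

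*Proof of Theorem 3.4.* For fixed $\tau$, cut $[0,T)$ into cells of length at most $\nu$ on which all the functions $\vartheta^w$ are constant. Given $W$, choose $\theta$ independently on the different cells. On each cell let it equal $1$ with probability $\vartheta^W$ and $2$ otherwise. This defines a switching law.

For every policy, the expected loss on a block differs from its value in the relaxed market by $O(\nu)$, with a constant that depends on $T$ but not on the policy. There are two points to check.

First, the two assets together generate payments at rate $\lambda+\mu$ in both markets. Given $W$, the laws of the marked payments in a cell agree on configurations with at most one payment. So the laws of the entire marked flows differ by $O(\nu)$ in total variation.

Second, except with probability $O(\nu)$, the value $U_t$ is the one it would have taken with no payments in the current cell. Given $W$, that value is independent of $\theta_t$. Hence $E[U_t(\mathbf 1\{\theta_t=1\}-\vartheta_t^W)]=O(\nu)$.

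Choose $\nu=\nu(\tau)$ so small that the difference between the expected block losses is at most one. At time $t$, a myopic policy has expected loss rate $E\min(p_t^1,p_t^2)\le\Pr\{\theta_t=2\}$. The right side has average $1-p$ over each of the first $k_0$ blocks. Thus every family of myopic policies for these switching laws satisfies (6.2) when used in the relaxed market.

Lemmas 6.3 and 6.1 now give, uniformly over myopic $U$ and for a suitable $U'$,

$$\frac{\ell_T(U)}T\to\frac{k_0(1-p)+k_1/2}{k_0+k_1},\qquad\frac{\ell_T(U')}T\to\frac{k_0p+k_1(1/2-y)}{k_0+k_1}.$$

Since $p$ and $k_1/k_0$ can be taken arbitrarily close to $1/2$ and $\sigma(y)$, we obtain (3.10) with $\delta/2$ in place of $\delta$.

Finally, extend $\theta$ by independent copies on successive intervals of length $T$, and restart $U'$ on each interval. Given the earlier record, a myopic policy is myopic for the current copy. So the bounds hold on every interval, and hence for the long-run average. The discount factor changes only by $e^{-\beta T}$ over an interval, which gives the statement for small $\beta$. □

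## 7. EXISTENCE OF MYOPIC POLICIES (APPENDIX 3)

In continuous time, a myopic investor may have to divide her dollar in order to keep several assets tied. The following lemma shows that this can always be done.

**Lemma 7.1.** Every switching law admits a myopic policy.

*Proof.* Let $t_0$ be zero or the time of a payment, and let $\Pi$ be the conditional law of $\theta$ at that time. If the control $u$ is used and no further payment arrives before $t$, then $p_t^i$ is proportional to

$$q_t^i(u)=\int\mathbf 1\{\theta_t=i\}\exp\Big(-\varepsilon\int_{t_0}^tu_s^{\theta_s}\,ds\Big)\,\Pi(d\theta).$$

We need a zero of the nonnegative functional

$$A(u)=\int_{t_0}^\infty e^{-t}\Big[\max_iq_t^i(u)-\sum_iu_t^iq_t^i(u)\Big]dt .$$

The measurable controls with values in the simplex form a compact metrizable set in the weak* topology. Along a convergent sequence of controls, $q_t^i(u)$ converges boundedly for every $t$. So $A$ is continuous.

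Replace the upper limit of the inner integral in $q_t^i$ by $\max(t_0,t-\delta)$. A control that selects an asset maximizing this delayed expression can be constructed on successive intervals of length $\delta$, and it satisfies $A(u)=O(\delta)$. Therefore the minimum of $A$ is zero.

The functional depends measurably on the preceding record. The measurable maximum theorem (Aliprantis and Border, 2006, Theorem 18.19) states that a function continuous on a compact metrizable set and measurable in a parameter has a minimizer depending measurably on that parameter. Use a jointly measurable version of this minimizer until the next payment, and repeat. There are finitely many payments in bounded intervals, so this defines a myopic policy. □
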